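# Surplus components of the extended Oja process in streaming canonical analysis

Claude

*Autonomous unpublished manuscript*

A streaming canonical analysis may be asked for more components than there are nonzero canonical correlations. We determine what the extended Oja process, fed by two online regressions, then returns. If an explicit series of squared step sizes converges, the surplus components tend to a random frame. If it diverges, they are governed by an explicit matrix of fourth moments, and they converge almost surely to deterministic directions when its eigenvalues are real and distinct. On independent centered vectors, streaming canonical correlation analysis then computes principal components. On independent categorical variables, streaming correspondence analysis sorts the modalities by frequency. On some uncorrelated vectors, the components rotate forever.

**Keywords:** implicit bias; multiple eigenvalue; Oja process; stochastic approximation; streaming canonical analysis

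## 1. Introduction

For a positive definite symmetric matrix $Q$, the terms $Q$-orthogonal, $Q$-normed and $Q$-symmetric refer to the inner product $x^TQy$. Orthonormalization always means the Gram-Schmidt procedure. The norm $\|\cdot\|$ is Euclidean, $\mathbf 1$ is a vector of ones, and a.s. means almost surely. The superscripts 1 and 2 on $Z,R,J,F,C,\varepsilon$ label two blocks of variables.

The canonical directions of a random vector $Z^1$ with respect to $Z^2$ are eigenvectors of a product $B=B^{12}B^{21}$ of two regression matrices. Monnez (preprint) estimates both factors online and inserts their product in an extension of the process of Oja and Karhunen (1985). This gives streaming versions of canonical correlation analysis (CCA), factorial correspondence analysis (FCA) and factorial discriminant analysis (FDA). His theorems assume that the requested eigenvalues are simple and that the steps satisfy $\sum a_n^2<\infty$.

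The number $r$ of components is chosen before the rank $s$ of $B$ is known. **What do the components of index greater than $s$ converge to?** We call them surplus components. The canonical criterion gives no preference among the directions of $\ker B$. Neither does batch CCA of independent Gaussian vectors: by affine equivariance, its first direction is uniformly distributed for the covariance metric.

The streaming process behaves differently. On $\ker B$, the first-order error of the estimated product vanishes. The second-order error has a nonzero mean, because the two regressions use the same observations. With steps such as $a/\sqrt n$ and regressions on the current mini-batch, this mean accumulates and determines the limit.

Earlier guarantees for streaming eigenproblems either assume an eigengap (Bhatia et al. 2018) or use gap-free criteria, which do not distinguish vectors of the same eigenspace (Arora et al. 2017, Gu et al. 2026). The closest mechanism is the drift of stochastic gradient descent along a manifold of minimizers, found by Blanc et al. (2020) and developed by Li, Wang and Arora (2022) from Katzenberger (1991). The idea of a drift on the time scale of the squared steps is theirs. Their results concern a small constant step and a finite horizon on that scale. Here we obtain global a.s. limits, the exact threshold on the steps, and a rate. For batch partial least squares, which is not affine equivariant, a bias toward principal axes was observed empirically by Helmer et al. (2024).

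Section 2 defines the process and Section 3 states the three theorems. Sections 4, 5 and 6 apply them to CCA, FCA and FDA. The theorems are proved in Section 7.

## 2. The extended Oja process for canonical analysis

Let $Z=(Z^1,Z^2)$, with $Z^k\in\mathbb R^{p_k}$. Each block is of one of two kinds.

- A *quantitative* block has no affine relation between its components. We set $R^k=\binom{Z^k}{1}$, $J^k=(I\ \ 0)$ and $C^k=\mathrm{Covar}[Z^k]$.
- A *categorical* block consists of the indicators of $p_k\ge2$ exclusive modalities of positive probability. We set $R^k=Z^k$, $J^k=I$ and $C^k=E[Z^k(Z^k)^T]$.

In CCA both blocks are quantitative, and in FCA both are categorical. In FDA, $Z^2$ is categorical and $Z^1$ is quantitative; in this case we assume $E[Z^1]=0$. Let $C^{12}=(C^{21})^T$ be $\mathrm{Covar}[Z^1,Z^2]$ in CCA and $E[Z^1(Z^2)^T]$ otherwise. For $k\ne l$, define

$$F^k=E[R^k(R^k)^T],\qquad A^{kl}=(F^k)^{-1}E[R^k(Z^l)^T],\qquad \varepsilon^l=Z^l-(A^{kl})^TR^k,$$

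$$B^{kl}=J^kA^{kl}=(C^k)^{-1}C^{kl},\qquad B=B^{12}B^{21},\qquad B'=B^{21}B^{12}.$$

The residuals satisfy $E[R^k(\varepsilon^l)^T]=0$. The matrix $B$ is $C^1$-symmetric, with positive eigenvalues $\lambda_1\ge\dots\ge\lambda_s$, range $S$ and kernel $N$ of dimension $d=p_1-s$. Let $P$ be the $C^1$-orthogonal projector on $N$. Then

$$PB^{12}=0,\qquad B^{21}P=0.\tag{1}$$

At step $n$ we receive $m_n\ge1$ new i.i.d. observations of $Z$. Let $\hat E_{2n}$ denote the average over this mini-batch, and $\hat E_{1n}$ the average over all $\mu_n=m_1+\dots+m_n$ observations. The sequences $(a_n)$ and $(m_n)$ are deterministic. From deterministic initial values, and for a fixed weight $\omega\in[0,1]$, define

$$A^{kl}_{h,n+1}=A^{kl}_{hn}-a_n\left(\hat E_{hn}[R^k(R^k)^T]A^{kl}_{hn}-\hat E_{hn}[R^k(Z^l)^T]\right),\qquad h\in\{1,2\},$$

$$B_n^{kl}=J^k\left((1-\omega)A^{kl}_{1n}+\omega A^{kl}_{2n}\right),\qquad V_n=B_n^{12}B_n^{21}.$$

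Let $Q_{n+1}$ be the empirical version of $C^1$ after step $n$, replaced by $I$ while it is singular. Fix $r$ with $s<r\le p_1$. The frame $X_{n+1}=(X^1_{n+1},\dots,X^r_{n+1})$ is the $Q_{n+1}$-orthonormalization of $(I+a_nV_n)X_n$. This is the process of Theorems 3, 5 and 7 of Monnez (preprint), with constant weights.

Assume:

(H1) *$a_n>0$, $\sum a_n=\infty$, and either (a) $Z$ is bounded and $a_n\log n\to0$, or (b) $Z$ has moments of all orders and $a_n=O(n^{-\alpha})$ for some $\alpha>0$.*

(H2) *$\omega=1$ or $\sum a_n/\mu_n<\infty$.*

(H3) *The matrices $I+a_nV_n$ are a.s. invertible.*

(H4) *$X_1$ has a density on $\mathbb R^{p_1\times r}$ and is independent of the data.*

For $a_n=an^{-\alpha}$, H2 always holds. H3 then holds for almost every $a$, since each determinant is a polynomial in $a$ equal to 1 at $a=0$.

**Proposition 1.** *Under H1–H4, the span of $X_n^1,\dots,X_n^s$ converges a.s. to $S$. If $i\le s$ and $\lambda_i$ is simple, $X_n^i$ converges a.s. to a corresponding $C^1$-normed eigenvector.*

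The surplus components therefore approach $N$, and their estimated correlations tend to zero. We now study their motion inside $N$.

## 3. Almost sure behavior of the surplus components

### 3.1 The clock and the selection matrix

Define

$$b_n=\frac{\omega^2a_n^2}{m_n},\qquad \Gamma=J^2-\int_0^\infty B'e^{-uB'}J^2e^{-uF^2}\,du,\qquad \chi_t=(\varepsilon^2)^T\,\Gamma\, e^{-tF^2}R^2.$$

Thus $\chi_t$ is a real random variable. The *selection matrix* is

$$K=\int_0^\infty PJ^1e^{-tF^1}\,E\left[\chi_t\,R^1(\varepsilon^1)^T\right]P\,dt,\tag{2}$$

regarded as an operator on $N$. It depends only on the moments of $Z$ of order at most four.

Let $\kappa_1,\dots,\kappa_d$ be its eigenvalues, ordered by decreasing real part. Call $i$ a *gap* if $i\in\{0,d\}$ or $\mathrm{Re}\,\kappa_i>\mathrm{Re}\,\kappa_{i+1}$. For a gap $i$, let $N_i$ be the real invariant subspace associated with $\kappa_1,\dots,\kappa_i$.

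### 3.2 Convergence theorems

**Theorem 1.** *Assume H1–H4 and $\sum b_n<\infty$. Then $(X_n^{s+1},\dots,X_n^r)$ converges a.s. to a $C^1$-orthonormal frame in $N$. The law of the limit is absolutely continuous with respect to the uniform law on such frames. The two laws are equivalent if the density of $X_1$ is positive.*

**Theorem 2.** *Assume H1–H4 and $\sum b_n=\infty$. For $1\le i\le r-s$, the following hold a.s.*

*(i) If $i$ is a gap, the span of $X_n^1,\dots,X_n^{s+i}$ converges to $S\oplus N_i$.*

*(ii) If $i-1$ and $i$ are gaps, $X_n^{s+i}$ converges to $v_i$ or $-v_i$, where $v_i\in N_i$ is $C^1$-normed and $C^1$-orthogonal to $N_{i-1}$.*

*(iii) If $i-1$ and $i+1$ are gaps and $\kappa_i$ is not real, $X_n^{s+i}$ does not converge. Its limit points form the whole circle of $C^1$-normed vectors of $N_{i+1}$ that are $C^1$-orthogonal to $N_{i-1}$.*

Thus, if $d\ge2$ and $K$ has distinct real eigenvalues, the limiting directions are deterministic if and only if $\sum b_n=\infty$. Square-summable steps fall under Theorem 1, as does the case $\omega=0$. For $\omega>0$, bounded mini-batches and $a_n=an^{-\alpha}$, Theorem 2 applies exactly when $0<\alpha\le1/2$.

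**Theorem 3.** *Assume H1–H4, $\omega>0$, $(m_n)$ bounded and $a_n=an^{-\alpha}$ with $0<\alpha<1/2$. In both Proposition 1 and Theorem 2(ii), the distance to the limit is a.s. $O(\sqrt{a_n\log n})$ under H1a, and $O(n^{-\gamma})$ for every $\gamma<\alpha/2$ under H1b.*

Surplus components then obey the same error bound as true ones. Agreement between runs on independent streams is therefore no evidence that a component carries any correlation.

When eigenvalues of $K$ share a real part in a way not covered by (iii), we assert only the subspace convergence (i).

### 3.3 Independent blocks

Let $(u_j)$ be an orthonormal eigenbasis of $F^2$, with eigenvalues $f_j>0$. Set

$$w_j=\mathrm{Var}[u_j^TR^2],\qquad \psi(x)=\sum_j\frac{w_j\,x}{x+f_j}.$$

The $w_j$ are not all zero, so $\psi$ is strictly increasing on $(0,\infty)$.

**Proposition 2.** *If $Z^1$ and $Z^2$ are independent and $Z^1$ is centered or categorical, then $K=P\psi(C^1)P$.*

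Indeed, $\varepsilon^k=Z^k-E[Z^k]$. In CCA and FDA, $B'=0$. In FCA, $B'=\mathbf 1E[Z^2]^T$ and $(\varepsilon^2)^T\mathbf 1=0$. In all cases $(\varepsilon^2)^T\Gamma=(R^2-E[R^2])^T$, so $\chi_t$ is independent of $Z^1$ and has mean $\sum_jw_je^{-tf_j}$. Moreover,

$$J^1e^{-tF^1}E[R^1(\varepsilon^1)^T]P=e^{-tC^1}C^1P.$$

Integrating in (2) gives the result.

In Sections 4 to 6, we assume H1–H4 and $\sum b_n=\infty$.

## 4. Surplus components in streaming canonical correlation analysis

### 4.1 Convergence to principal components

For independent quantitative blocks, $s=0$ and $P=I$. The matrices $\psi(C^1)$ and $C^1$ have the same eigenvectors, in the same order. Hence:

**Corollary 1.** *Let $Z^1$ be centered and independent of $Z^2$, and let $C^1$ have simple eigenvalues. For $i\le r$, $X_n^i$ converges a.s. to a $C^1$-normed eigenvector for the $i$th largest eigenvalue of $C^1$. The limiting canonical components are thus the standardized principal components of $Z^1$.*

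### 4.2 Perpetual rotation

If the blocks are centered and uncorrelated and $C^2=\mathrm{diag}(f_j)$, formula (2) becomes

$$K=\sum_j(C^1+f_jI)^{-1}E\left[(Z^{2j})^2\,Z^1(Z^1)^T\right],$$

where $Z^{2j}$ is the $j$th component of $Z^2$.

Draw a label uniformly in $\{0,1,2\}$. Given the label, let $Z^1$ and $Z^2$ be independent, bounded and centered in $\mathbb R^2$. Let the three conditional covariance matrices of $Z^2$ be $0$, $\mathrm{diag}(3,0)$ and $\mathrm{diag}(0,6)$, and let those of $Z^1$ be

$$\Sigma_0=\begin{pmatrix}0.5&-0.2\\-0.2&2.5\end{pmatrix},\qquad \Sigma_1=\begin{pmatrix}1&0.7\\0.7&1.5\end{pmatrix},\qquad \Sigma_2=\begin{pmatrix}1.5&-0.5\\-0.5&2\end{pmatrix}.$$

Then $C^{12}=0$, $C^1=C^2=\mathrm{diag}(1,2)$, and

$$K=(C^1+I)^{-1}\Sigma_1+2(C^1+2I)^{-1}\Sigma_2=\begin{pmatrix}3/2&1/60\\-1/60&3/2\end{pmatrix}.$$

Its eigenvalues are not real, so Theorem 2(iii) gives:

**Corollary 2.** *For this bounded i.i.d. stream, a.s. every $C^1$-normed vector of $\mathbb R^2$ is a limit point of $(X_n^1)$.*

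## 5. Surplus components in streaming factorial correspondence analysis

Let the two categorical variables be independent, and let the modalities of the first have probabilities $\pi_1>\dots>\pi_{p_1}$. Then $S=\mathbb R\mathbf 1$ and $N=\{v:\pi^Tv=0\}$. The equation

$$\sum_{h=1}^{p_1}\frac{\pi_h}{\psi(\pi_h)-\kappa}=0$$

has exactly one root $\kappa_i$ in each interval $(\psi(\pi_{i+1}),\psi(\pi_i))$, because its left side increases there from $-\infty$ to $+\infty$.

The vector $v$ with coordinates $1/(\psi(\pi_h)-\kappa_i)$ belongs to $N$. By Proposition 2, $Kv=P(\kappa_iv+\mathbf 1)=\kappa_iv$. This gives all $p_1-1$ eigenvectors of $K$, and they are $C^1$-orthogonal since $K$ is $C^1$-symmetric.

**Corollary 3.** *For $1\le i<r$, $X_n^{i+1}$ converges a.s. to a nonzero multiple of $\big(1/(\psi(\pi_h)-\kappa_i)\big)_{h\le p_1}$. The $i$th nontrivial limiting factor has one sign on the $i$ most frequent modalities and the opposite sign on all the others.*

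## 6. Surplus components in streaming factorial discriminant analysis

Suppose that the classes have probabilities $f_j$, covariance matrices $\Sigma_j$ and a common mean 0. Then $s=0$, and $\chi_t=(1-f_j)e^{-tf_j}$ on class $j$. Formula (2) gives

$$K=\sum_jf_j(1-f_j)(C^1+f_jI)^{-1}\Sigma_j,\qquad C^1=\sum_jf_j\Sigma_j.$$

For equiprobable classes, $K=\psi(C^1)$. For two classes with $C^1=I$, the matrix $K$ differs by a multiple of $I$ from

$$f_1f_2\left(\frac{f_2}{1+f_1}-\frac{f_1}{1+f_2}\right)(\Sigma_1-\Sigma_2).$$

**Corollary 4.** *Suppose that the class means are equal. The vectors $X_n^i$ converge a.s. to eigenvectors, in decreasing order of eigenvalue, of the following matrix, provided that its eigenvalues are simple:*

- *$C^1$, if the classes are equiprobable;*
- *$\Sigma_1-\Sigma_2$, if there are two classes, $f_1<f_2$ and $C^1=I$.*

In the second case the process finds the variance-discriminating directions of Fukunaga and Koontz (1970), although it was designed to compare means.

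## 7. Proofs

Bounds $O(\cdot)$ hold a.s. for large $n$, with possibly random constants. For sums $\sum_n^{n'}$ over an index $j$, they are uniform in $n'\ge n$.

The first lemma uses an exponential supermartingale of Bercu and Touati (2008).

**Lemma A.** *Let $(T_n)$ be a filtration, and let $D_n$ be square integrable and $T_{n+1}$-measurable, with $E[D_n|T_n]=0$. Let $\delta_n>0$ be deterministic and nonincreasing, and let $c_n\ge0$ be random. If $D_n^2+E[D_n^2|T_n]=O(\delta_n^2c_n/\log n)$, then*

$$\sum\nolimits_n^{n'}D_j=O\Big(\delta_n\big(1+\sum\nolimits_n^{n'}c_j\big)\Big).$$

*Proof.* Put $y_j=D_j^2+E[D_j^2|T_j]$. Since $e^{x-x^2/2}\le1+x+x^2/2$ on $\mathbb R$, the sequence $\exp\sum_n^{n'}(tD_j-t^2y_j/2)$ is a supermartingale in $n'$. It ever exceeds $n^2$ with probability at most $n^{-2}$. Take $t=\pm2\log n/\delta_n$. By the Borel-Cantelli lemma, for large $n$ and all $n'\ge n$,

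$$\Big|\sum\nolimits_n^{n'}D_j\Big|\le\delta_n+\frac{\log n}{\delta_n}\sum\nolimits_n^{n'}y_j.\qquad\blacksquare$$

The next two lemmas are deterministic. Let $c_n>0$, $\sum c_n=\infty$, $\eta_n\downarrow0$ and $c_n=O(\eta_n)$. We say that square matrices $G_j$ have *mean $G$ on the clock $(c_j)$ with error $(\eta_n)$* if

$$\sum\nolimits_n^{n'}(G_j-c_jG)=O\Big(\eta_n\big(1+\sum\nolimits_n^{n'}c_j\big)\Big),\qquad \sum\nolimits_n^{n'}\|G_j\|=O\Big(1+\sum\nolimits_n^{n'}c_j\Big).\tag{3}$$

The *windows* of the clock start at times $n_\nu$, where $n_{\nu+1}$ is the first integer with $\sum_{n_\nu}^{n_{\nu+1}-1}c_j\ge1$. We call $(\eta_n)$ *regular* if $\eta_{n_{\nu+1}}/\eta_{n_\nu}\to1$. We shall use the following elementary fact.

(R) If $0\le x_{\nu+1}\le\beta x_\nu+O(\eta_{n_\nu})$ with $0\le\beta<1$, then $x_\nu\to0$. In the regular case, $x_\nu=O(\eta_{n_\nu})$.

**Lemma B.** *Assume (3) and fix $T$. Uniformly for $t=\sum_n^{n'-1}c_j\le T$,*

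$$\Phi_{n',n}:=(I+G_{n'-1})\cdots(I+G_n)=e^{tG}+O(\eta_n).$$

*Proof.* Put $\Psi_j=\exp(-(c_n+\dots+c_{j-1})G)$. Then

$$\Psi_{j+1}\Phi_{j+1,n}-\Psi_j\Phi_{j,n}=\Psi_{j+1}(G_j-c_jG)\Phi_{j,n}+O(c_j^2).$$

By (3), $\Psi_j$ and $\Phi_{j,n}$ have uniformly bounded norms and total variations on $[n,n']$. Summation by parts gives $\Psi_{n'}\Phi_{n',n}=I+O(\eta_n)$. ∎

The third lemma is a form of the Poincaré-Perron theorem (see Máté and Nevai 1990).

**Lemma C.** *Assume (3), with $I+G_j$ invertible for $j\ge n_0$. Let $i$ be a gap of $G$, with leading invariant subspace $E_i$. For Lebesgue-almost every matrix $Y$ with $i$ columns, the span of $\Phi_{n,n_0}Y$ converges to $E_i$. In the regular case, the distance is $O(\eta_n)$.*

*Proof.* The $i$th exterior power of $e^G$ has a simple, positive, strictly dominant eigenvalue, whose eigenvector $v$ represents $E_i$. Divide by this eigenvalue to obtain $M$. Choose a norm on the invariant complement of $v$ in which $M$ has norm at most $\beta<1$.

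By Lemma B, the exterior powers of the window products, divided by the same number, are $M_\nu=M+O(\eta_{n_\nu})$. Write a nonzero solution of $y_{\nu+1}=M_\nu y_\nu$ as $x_\nu v+w_\nu$, with $w_\nu$ in the complement. For some $\epsilon_\nu=O(\eta_{n_\nu})$ independent of the solution,

$$|x_{\nu+1}|\ge|x_\nu|-\epsilon_\nu(|x_\nu|+\|w_\nu\|),\qquad \|w_{\nu+1}\|\le\beta\|w_\nu\|+\epsilon_\nu(|x_\nu|+\|w_\nu\|).$$

Choose $\nu_0$ beyond which $\epsilon_\nu\le\epsilon=(1-\beta)/8$, and put $t_\nu=\|w_\nu\|/|x_\nu|$. If $t_\nu\le1$ for some $\nu\ge\nu_0$, then from that index on

$$t_{\nu+1}\le\frac{\beta t_\nu+2\epsilon_\nu}{1-2\epsilon}\le1,\qquad |x_{\nu+1}|\ge(1-2\epsilon)|x_\nu|,$$

and (R) applies to $t_\nu$. Otherwise $y_\nu=O((\beta+2\epsilon)^\nu)$.

The initial values of solutions with this last bound form a linear subspace. It is proper, since it excludes the solution with $y_{\nu_0}=v$. Decomposable vectors span the exterior power, so the exceptional $Y$ lie in the zero set of a nonzero polynomial. Finally, Lemma B and $e^{tG}E_i=E_i$ extend the conclusion from the times $n_\nu$ to all times. ∎

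We may assume $r=p_1$, since appending independent Gaussian columns to $X_1$ does not affect the earlier columns. Let $T_n$ be generated by $X_1$ and the first $n-1$ mini-batches. Put

$$\Pi_n=(I+a_{n-1}V_{n-1})\cdots(I+a_1V_1).$$

For $n\ge2$, $X_n$ is the $Q_n$-orthonormalization of $\Pi_nX_1$. Also $Q_n\to C^1$.

Let $\rho_n=1+\hat E_{2n}[\|Z\|^2]$. By Jensen's inequality, each of its moments is bounded in $n$. Under H1a, set $\delta_n^2=\sup_{j\ge n}a_j\log j$. Under H1b, set $\delta_n=n^{-\gamma}$ with $0<\gamma<\alpha/2$, and note that $\rho_n=O(n^\epsilon)$ for every $\epsilon>0$ by the Borel-Cantelli lemma. In both cases,

$$\delta_n\downarrow0,\qquad a_n\rho_n^2\log n=O(\delta_n^2).\tag{4}$$

### Proof of Proposition 1

The error $\Delta_{hn}=A^{kl}_{hn}-A^{kl}$ satisfies

$$\Delta_{h,n+1}=\big(I-a_n\hat E_{hn}[R^k(R^k)^T]\big)\Delta_{hn}+a_n\hat E_{hn}[R^k(\varepsilon^l)^T].\tag{5}$$

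For $h=2$, this multiplies $\binom{\Delta_{2n}}{I}$ by $I+G_n$, where

$$G_n=a_n\begin{pmatrix}-\hat E_{2n}[R^k(R^k)^T]&\hat E_{2n}[R^k(\varepsilon^l)^T]\\0&0\end{pmatrix}=O(a_n\rho_n).$$

Using (4), apply Lemma A with $c_n=a_n$ to the entries of $G_n-E[G_n]$ and to $a_n(\rho_n-E[\rho_n])$. It shows that $(G_n)$ has mean $\mathrm{diag}(-F^k,0)$ on the clock $(a_n)$ with error $(\delta_n)$. By Lemma B, for bounded $t=\sum_n^{n'-1}a_j$,

$$\Delta_{2n'}=\big(e^{-tF^k}+O(\delta_n)\big)\Delta_{2n}+O(\delta_n).\tag{6}$$

Hence $\Delta_{2n}\to0$ by (R).

For $h=1$ and $\omega<1$, put $y_n=\|\hat E_{1n}[R^k(\varepsilon^l)^T]\|$. By the law of large numbers, there is $c>0$ such that eventually

$$\|\Delta_{1,n+1}\|\le(1-ca_n)\|\Delta_{1n}\|+a_ny_n.\tag{7}$$

Convexity gives $\|\Delta_{1,n+1}\|^2\le(1-ca_n)\|\Delta_{1n}\|^2+a_ny_n^2/c$. Since $E[y_n^2]=O(1/\mu_n)$, H2 gives $\sum a_ny_n^2<\infty$. So $\|\Delta_{1n}\|$ converges and $\sum a_n\|\Delta_{1n}\|^2<\infty$.

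Let $e_n$ be the sum of $\|\Delta_{1n}\|$ over the two regressions if $\omega<1$, and let $e_n=0$ if $\omega=1$. We have shown that

$$e_n\to0,\qquad \sum a_ne_n^2<\infty.\tag{8}$$

Thus $V_n\to B$, and $(a_nV_n)$ has mean $B$ on the clock $(a_n)$ with error $\sup_{j\ge n}(\delta_j+\|V_j-B\|)$. Conditionally on the data, Lemma C and H4 give convergence of the span of the first $i$ columns at every gap $i$ of $B$.

Up to sign, $X_n^i$ is a smooth function of $Q_n$ and of the spans of the first $i-1$ and the first $i$ columns. The sign eventually stays fixed because $X_{n+1}-X_n\to0$. ∎

### Reduction to the null space

Let $S_n$ be the span of $X_n^1,\dots,X_n^s$. For large $n$,

$$S_n=\{w+L_nw:w\in S\},\qquad L_n=PL_n(I-P),\qquad L_n\to0.$$

Set $L_n=0$ when $S_n$ is not such a graph. Then $L_n$ is $T_n$-measurable, and for large $n$ the matrix $P_n=P-L_n$ is the projector on $N$ along $S_n$.

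Since $(I+a_nV_n)S_n=S_{n+1}$, we have $P_{n+1}(I+a_nV_n)(I-P_n)=0$. Together with $P_{n+1}P_n=P_n$, this yields two exact identities:

$$P_{n+1}(I+a_nV_n)=(I+a_nH_n)P_n,\qquad H_n:=P_{n+1}V_nP,\tag{9}$$

$$L_{n+1}-L_n=a_nP_{n+1}V_n(I-P_n).\tag{10}$$

Define

$$U_n=\omega(A^{12}_{2n}-A^{12}),\qquad W_n=\omega(A^{21}_{2n}-A^{21}),\qquad \theta_n=(U_n,W_n,L_n),$$

$$\sigma_n=\|\theta_n\|+e_n,\qquad \tau_n=e_n+(\delta_n+\sigma_n)\sigma_n.$$

For $\theta=(U,W,L)$ with $L=PL(I-P)$, put

$$\Lambda(\theta)=PJ^1U-LB^{12},\qquad q(\theta)=\Lambda(\theta)J^2WP.$$

By (1), $P_{n+1}B_n^{12}=P(B_n^{12}-B^{12})-L_{n+1}B_n^{12}$. This is $O(\sigma_n+\|L_{n+1}-L_n\|)$, so (10) gives $L_{n+1}-L_n=O(a_n\sigma_n)$. Using (1) again,

$$P_{n+1}B_n^{12}=\Lambda(\theta_n)+O(\tau_n),\qquad B_n^{21}P=J^2W_nP+O(e_n),\qquad B_n^{21}(I-P_n)=B^{21}+O(\sigma_n).$$

Substituting in (9) and (10), and using (5), we obtain

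$$H_n=q(\theta_n)+O(\sigma_n\tau_n),\tag{11}$$

$$\theta_{n+1}=\theta_n+a_n\big(-\mathcal A\theta_n+\zeta_n+\xi_n+O(\tau_n)\big).\tag{12}$$

Here

$$\mathcal A(U,W,L)=(F^1U,\ F^2W,\ LB-PJ^1UB^{21}),$$

$$\zeta_n=\omega\hat E_{2n}[\zeta],\qquad \zeta=\big(R^1(\varepsilon^2)^T,\ R^2(\varepsilon^1)^T,\ 0\big),$$

$$\xi_n=\big((F^1-\hat E_{2n}[R^1(R^1)^T])U_n,\ (F^2-\hat E_{2n}[R^2(R^2)^T])W_n,\ 0\big).$$

Both $\zeta_n=O(\rho_n)$ and $\xi_n=O(\rho_n\|\theta_n\|)$ are centered given $T_n$, and these two bounds have deterministic constants. The operator $\mathcal A$ is block triangular. Its eigenvalues are those of $F^1$ and $F^2$ together with $\lambda_1,\dots,\lambda_s$, so all are positive.

### Averaging of the reduced process

Put

$$\eta_n=\sup_{j\ge n}(\delta_j+\sigma_j)+\Big(\sum_{j\ge n}a_je_j^2\Big)^{1/2}.$$

By (8) and $\theta_n\to0$, we have $\eta_n\downarrow0$.

**Lemma D.** *Under H1–H4, whether or not $\sum b_n$ converges,*

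$$\sum\nolimits_n^{n'}(a_jH_j-b_jK)=O\Big(\eta_n\big(1+\sum\nolimits_n^{n'}b_j\big)\Big),\qquad \sum\nolimits_n^{n'}a_j\|H_j\|=O\Big(1+\sum\nolimits_n^{n'}b_j\Big).$$

*Proof.* All sums run from $n$ to $n'$. Set

$$c_j=b_j+a_j\|\theta_j\|^2+a_j^2\|\zeta_j\|^2,\qquad \Omega=1+\sum c_j.$$

By (8) and the Cauchy-Schwarz inequality,

$$\sum a_j\sigma_j^2=O(\Omega),\qquad \sum a_j\sigma_j\tau_j=O(\eta_n\Omega).\tag{13}$$

**1) Two martingale bounds.** Let $g$ be a real quadratic form, with differential $g'$. First take

$$D_j=a_jg'(\theta_j)(\zeta_j+\xi_j)\,1_{\{\|\theta_j\|\le1\}}.$$

Then $D_j^2+E[D_j^2|T_j]=O(a_j^2\rho_j^2\|\theta_j\|^2)$, and the indicator is eventually 1.

Next take $D_j=a_j^2g(\zeta_j)-b_jE[g(\zeta)]$. It is centered because $\zeta$ is centered. Since $E[\|\zeta_j\|^4]=O(\omega^4/m_j^2)$, we have $D_j^2+E[D_j^2|T_j]=O(a_j^4\|\zeta_j\|^4+b_j^2)$.

By (4), both bounds are $O(\delta_j^2c_j/\log j)$. Lemma A gives

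$$\sum a_jg'(\theta_j)(\zeta_j+\xi_j)=O(\eta_n\Omega),\qquad \sum\big(a_j^2g(\zeta_j)-b_jE[g(\zeta)]\big)=O(\eta_n\Omega).\tag{14}$$

**2) A Lyapunov equation.** For a real quadratic form $f$, let

$$g(\theta)=\int_0^\infty f(e^{-t\mathcal A}\theta)\,dt,\qquad \bar f=E[g(\zeta)].$$

Then $g$ is quadratic and $g'(\theta)\mathcal A\theta=f(\theta)$. By (12), $\theta_{j+1}-\theta_j=a_j(\zeta_j+O(\rho_j\sigma_j))$, and

$$\begin{aligned}g(\theta_{j+1})-g(\theta_j)={}&-a_jf(\theta_j)+a_jg'(\theta_j)(\zeta_j+\xi_j)+a_j^2g(\zeta_j)\\&+O\big(a_j\sigma_j\tau_j+a_j^2\rho_j\sigma_j\|\zeta_j\|+a_j^2\rho_j^2\sigma_j^2\big).\end{aligned}$$

Since $\sqrt{a_j}\rho_j=O(\delta_j)$, the last two error terms are $O\big(\delta_j(a_j\sigma_j^2+a_j^2\|\zeta_j\|^2)\big)$. The left side telescopes to $O(\eta_n^2)$. Hence (13) and (14) give

$$\sum\big(a_jf(\theta_j)-b_j\bar f\big)=O(\eta_n\Omega).\tag{15}$$

**3) A bound on $\Omega$.** Use (15) with $f=\|\cdot\|^2$, and the second part of (14) with $g=\|\cdot\|^2$. They give

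$$\Omega=O\Big(1+\sum b_j\Big)+O(\eta_n\Omega).$$

As $\eta_n\to0$, it follows that $\Omega=O(1+\sum b_j)$. Now apply (15) to the entries of $q$. By (11) and (13), both assertions of the lemma hold with $\bar q$ in place of $K$.

**4) Computation of $\bar q$.** The components of $e^{-t\mathcal A}\zeta$ are

$$U(t)=e^{-tF^1}R^1(\varepsilon^2)^T,\qquad W(t)=e^{-tF^2}R^2(\varepsilon^1)^T,\qquad L(t)=\int_0^tPJ^1U(u)B^{21}e^{-(t-u)B}\,du.$$

We have $B^{21}e^{-uB}B^{12}=B'e^{-uB'}$ and $W(t+u)=e^{-uF^2}W(t)$. By Fubini's theorem,

$$\int_0^\infty L(t)B^{12}J^2W(t)\,dt=\int_0^\infty PJ^1U(t)(J^2-\Gamma)W(t)\,dt.$$

Therefore $\bar q=E\int_0^\infty PJ^1U(t)\,\Gamma\, W(t)P\,dt$, which is (2). ∎

### Proof of Theorem 1

Condition on the data and on the first $s$ columns of $X_1$. This fixes $(P_n)$ and $(H_n)$. Choose $n_0$ beyond which (9) holds and $I+a_nH_n$ is invertible on $N$. Put

$$z_n=P_n\Pi_n(X_1^{s+1},\dots,X_1^{p_1})\in N^d.$$

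By (9), $z_{n+1}=(I+a_nH_n)z_n$. By H3, $P_{n_0}\Pi_{n_0}$ maps onto $N$. Hence $z_{n_0}$ has a conditional density, which is positive if the density of $X_1$ is.

Let $Y_n$ be the $C^1$-orthonormalization of $z_n$. Since $P_n$ changes each vector by an element of $S_n$, the frame $X_n$ is the $Q_n$-orthonormalization of $(X_n^1,\dots,X_n^s,Y_n)$. The $Q_n$-Gram matrix of the latter is $I+O(\|L_n\|+\|Q_n-C^1\|)$. Thus

$$(X_n^{s+1},\dots,X_n^{p_1})=Y_n+O(\|L_n\|+\|Q_n-C^1\|).\tag{16}$$

So far, no assumption on $\sum b_n$ has been used.

If $\sum b_n<\infty$, Lemma D gives $\sum a_n\|H_n\|<\infty$. The product of the $I+a_nH_n$ for $n\ge n_0$ then converges to an invertible operator on $N$. So $z_n$ converges to a basis of $N$ that has a conditional density, positive if that of $z_{n_0}$ is. Orthonormalization maps the standard Gaussian law for the metric $C^1$ to the uniform law on frames. The theorem follows from (16). ∎

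### Proof of Theorem 2

Keep the same conditioning. By Lemma D, $(a_nH_n)$ has mean $K$ on the clock $(b_n)$ with error $(\eta_n)$. Since $z_{n_0}$ has a density, Lemma C shows that the span of the first $i$ columns of $Y_n$ tends to $N_i$ at every gap $i$. With (16), this proves (i). Statement (ii) follows because $X_{n+1}-X_n\to0$.

In case (iii), $Y_n^i$ approaches the stated circle. Identify the plane of this circle with $N_{i+1}/N_{i-1}$. On this quotient, $e^{tK}$ is a positive multiple of a fixed conjugate of the rotation of angle $t\,\mathrm{Im}\,\kappa_i$.

Let $T=2\pi/|\mathrm{Im}\,\kappa_i|$. By Lemma B, uniformly for $t=\sum_n^{n'-1}b_j\le T$, the frame $Y_{n'}$ is the orthonormalization of $(e^{tK}+o(1))Y_n$. So $Y_{n'}^i$ is within $o(1)$ of the normalized projection of $e^{tK}Y_n^i$ on the plane. Since $b_j\to0$, these values of $t$ become dense in $[0,T]$ as $n\to\infty$. Every point of the circle is therefore a limit point. ∎

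### Proof of Theorem 3

Both $a_n$ and $b_n$ are bounded below by a positive multiple of $n^{-2\alpha}$, with $2\alpha<1$. Hence $n_{\nu+1}/n_\nu\to1$ for both clocks, and $(\delta_n)$ is regular for both. By (6) and (R), $\|U_n\|+\|W_n\|=O(\delta_n)$.

Put $h_n=\sqrt{(\log n)/n}$. By the law of the iterated logarithm, $Q_n-C^1=O(h_n)$, and $y_n=O(h_n)$ in (7). Since $h_n/h_{n+1}=1+o(a_n)$, induction in (7) gives $e_n=O(h_n)$. Therefore

$$V_n-B=O(\delta_n),\qquad \sum_{j\ge n}a_je_j^2=O(a_n\log n)=O(\delta_n^2).$$

Lemma C on the clock $(a_n)$ now gives the rate $O(\delta_n)$ in Proposition 1. In particular $L_n=O(\delta_n)$, and so $\eta_n=O(\delta_n)$. Lemma D then holds with $\delta_n$ in place of $\eta_n$. Lemma C on the clock $(b_n)$, together with (16), gives the rate $O(\delta_n)$ in Theorem 2(ii). ∎
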